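# Constrained Monotonic Neural Networks Beyond Saturation: A Complete Characterization of Universal Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sartor, Sinigaglia and Susto proved that an MLP with non-negative weights and three hidden layers is a universal monotonic approximator if its activations saturate on alternating sides. We replace this sufficient condition with a necessary and sufficient one, valid for every depth, every input dimension and every sequence of monotonic activations, continuous or not. The relevant property, which we call weak saturation, is that the increments of the activation on adjacent intervals of equal length have unbounded ratio. With three or more inputs, an architecture is universal exactly when three of its layers saturate weakly on alternating sides. With one or two inputs there are further universal architectures, and we determine all of them. In particular, three layers of $\sinh$ are universal, while no fixed number of Leaky ReLU layers is. We also characterize universality when the depth may grow. For Leaky ReLU with non-positive weights, depth of order $\log(1/\varepsilon)$ is sufficient, and in general necessary, to fit a fixed monotone data set with error $\varepsilon$.

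## 1 Introduction

An MLP with non-negative weights and monotonic activations is monotonic by construction. Under this constraint, the choice of activations matters much more than usual. An unconstrained network is universal with any continuous non-polynomial activation (Leshno et al., 1993), whereas a constrained ReLU network represents only convex functions.

Mikulincer and Reichman (2022) proved that three hidden layers of threshold units are universal for monotonic functions. Sartor et al. (2025) extended this to activations that saturate on alternating sides, and asked whether non-saturating activations such as Leaky ReLU can be used. Their theorem also leaves open whether alternation is needed, or whether additional layers can make up for its absence.

This work answers these questions. Our contributions are the following.

1. We show that saturation is not necessary. Three hidden layers suffice under a strictly weaker condition, which is met by some activations that are unbounded on both sides.
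2. We prove the converse at every depth. With at least three inputs, an architecture without three alternating weakly saturating layers is not universal, however many other non-linear layers it has. Together with the cases of one and two inputs, this classifies all architectures (Theorem 3.3).
3. We derive exact conditions for non-positive constrained MLPs and for the post-activation switch of Sartor et al.
4. We show that, when depth is unrestricted, a single activation is universal exactly when it is neither convex nor concave. For Leaky ReLU with non-positive weights, we determine the order of the required depth.

## 2 Related work

### 2.1 Hard Monotonicity

Daniels and Velikova (2010) proved universality with $d$ hidden layers of threshold units in dimension $d$. Mikulincer and Reichman (2022) reduced this to three hidden layers. Both works also give counterexamples for one hidden layer. Runje and Shankaranarayana (2023) combine a convex activation with its point reflection and a bounded activation. The closest result to ours, and the most general sufficient condition we know of, is the theorem of Sartor et al. (2025), recalled in Section 3.1.

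Bakaev et al. (2025) showed that constrained ReLU networks miss even some convex monotonic functions. Architectures with maximum and minimum gates (Sill, 1997; Igel, 2024; Alavi et al., 2026) are universal, but lie outside the model considered here.

Our proofs borrow several classical ideas. The activations that do not saturate weakly on either side are those satisfying the quasisymmetry condition of Beurling and Ahlfors (1956), and the estimates of Lemma 3.4 are standard in that setting. Lemma 3.5 is a rescaling argument in the spirit of Zalcman's lemma (Zalcman, 1975) and of Pólya peaks (Drasin and Shea, 1972). Smoothing the activation follows Leshno et al. (1993). Imitating the identity by zooming in on an activation is also standard; see Kidger and Lyons (2020).

### 2.2 Soft Monotonicity

Monotonicity can instead be encouraged by penalties (Gupta et al., 2019) or certified after training (Liu et al., 2020). These methods do not constrain the signs of the weights, so our impossibility results do not apply to them.

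## 3 Monotone MLP

Vectors are ordered coordinatewise, $[x]_r$ is the $r$-th coordinate of $x$, and $x\wedge y$ is the coordinatewise minimum. Monotonic means non-decreasing. An *activation* is a non-constant monotonic function $\sigma:\mathbb R\to\mathbb R$. We write its increments and its point reflection as
$$\sigma[s,t]=\sigma(t)-\sigma(s),\qquad \sigma^*(t)=-\sigma(-t).$$

An *architecture* is a sequence $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_L)$ of activations, with $L\ge0$. A *$\boldsymbol\sigma$-network* is a real-valued function
$$g=l_{L+1}\circ\sigma_L\circ l_L\circ\dots\circ\sigma_1\circ l_1 ,$$
where the $l_i$ are affine maps with non-negative weights and arbitrary biases. Widths are finite but unrestricted. Placing networks side by side shows that the $\boldsymbol\sigma$-networks form a convex cone containing the constants.

**Definition 3.1.** An architecture is *universal in dimension $d$* if its networks approximate, to any accuracy, every monotonic function on every finite subset of $\mathbb R^d$.

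This is equivalent to uniform approximation of continuous monotonic functions on cubes, and to exact interpolation of strictly monotonic data (Appendix A.3). Universality in dimension $d$ implies it in lower dimensions, by restriction to a coordinate subspace.

A *binary data set* is a pair $(D,U)$ of finite non-empty sets such that $u\not\le v$ for all $u\in U$, $v\in D$. A monotonic function on a finite set is a constant plus a non-negative combination of indicators of its superlevel sets. Hence universality holds exactly when $\mathbb 1_U$ can be approximated on $D\cup U$ for every binary data set.

### 3.1 Known universal approximation conditions

Let $\mathcal S^-$ and $\mathcal S^+$ be the sets of activations with a finite limit at $-\infty$ and at $+\infty$, respectively. Sartor et al. (2025) prove that $(\sigma_1,\sigma_2,\sigma_3)$ is universal in every dimension if it belongs to $\mathcal S^-\times\mathcal S^+\times\mathcal S^-$ or to $\mathcal S^+\times\mathcal S^-\times\mathcal S^+$.

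They phrase this as interpolation, attained in a limit of the weights. The limit cannot be avoided when labels are tied, because a univariate network with strictly increasing activations is either constant or strictly increasing.

### 3.2 Universal approximation theorem for arbitrary activations

**Definition 3.2.** An activation $\sigma$ *saturates weakly on the left*, written $\sigma\in\mathcal W^-$, if for every $\varepsilon>0$ there are $t\in\mathbb R$ and $\tau>0$ with
$$\sigma[t-\tau,t]<\varepsilon\,\sigma[t,t+\tau].$$
It *saturates weakly on the right*, written $\sigma\in\mathcal W^+$, if $\sigma^*\in\mathcal W^-$. It is *step-like*, written $\sigma\in\mathcal W^0$, if for all $\varepsilon,M>0$ there are $t\in\mathbb R$ and $\tau>0$ with
$$\sigma[t-M\tau,t]+\sigma[t+\tau,t+\tau+M\tau]<\varepsilon\,\sigma[t,t+\tau].$$
It is *quasisymmetric* if it lies in neither $\mathcal W^-$ nor $\mathcal W^+$.

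Clearly $\mathcal W^0\subseteq\mathcal W^-\cap\mathcal W^+$. Fixing a large value of $t+\tau$ and letting $t\to-\infty$ shows that $\mathcal S^-\subseteq\mathcal W^-$, and likewise $\mathcal S^+\subseteq\mathcal W^+$. The following activations saturate on neither side.

- $\sinh$ lies in $\mathcal W^-\cap\mathcal W^+$, since it is odd and $\sinh[\tau,2\tau]/\sinh[0,\tau]\to\infty$. It is not step-like, since $t\mapsto\sinh[t,t+\tau]$ is convex.
- $\operatorname{arsinh}$ is step-like: take $t=-\tau/2$ and $\tau\to\infty$.
- Leaky ReLU is quasisymmetric, as is every activation whose difference quotients lie between two positive constants.

We say that $\boldsymbol\sigma$ *alternates* if there are indices $i<j<k$, not necessarily consecutive, with
$$(\sigma_i,\sigma_j,\sigma_k)\in\mathcal W^-\times\mathcal W^+\times\mathcal W^-\quad\text{or}\quad(\sigma_i,\sigma_j,\sigma_k)\in\mathcal W^+\times\mathcal W^-\times\mathcal W^+.$$

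Our main result is the following.

**Theorem 3.3.** *Let $\boldsymbol\sigma$ be any architecture.*

1. *In dimension $d\ge3$, it is universal if and only if it alternates.*
2. *In dimension $2$, it is universal if and only if it alternates, or there are $i<j$ with $\sigma_i\in\mathcal W^-\cap\mathcal W^+$ and $\sigma_j\in\mathcal W^0$.*
3. *In dimension $1$, it is universal if and only if some $\sigma_j\in\mathcal W^0$, or there are $i\ne j$ with $\sigma_i\in\mathcal W^-$ and $\sigma_j\in\mathcal W^+$.*

We prove part 1 in the next two subsections. Parts 2 and 3 use the same lemmas and are proved in Appendices A.1 and A.2.

The map $g(x)\mapsto-g(-x)$ replaces every activation by its point reflection. It preserves universality and $\mathcal W^0$, and exchanges $\mathcal W^-$ with $\mathcal W^+$. We call this symmetry *reflection*.

The first step is to compare increments on intervals of different lengths.

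**Lemma 3.4.** *Let $\sigma$ be an activation. All inequalities below are for every $t\in\mathbb R$ and $\tau\ge0$.*

*(a) If $\sigma[t,t+\tau]\le K\sigma[t-M\tau,t]$, then for every $R>0$,*
$$\sigma[t,t+R\tau]\le(1+K)^{\lceil MR\rceil}\sigma[t-\tau,t].$$
*In particular, if $\sigma\notin\mathcal W^-$, then $\sigma[t,t+R\tau]\le C_R\,\sigma[t,t+\tau]$ for some constant $C_R$.*

*(b) If $\sigma\notin\mathcal W^+$, there is an integer $p\ge1$ with $\sigma[t,t+2^p\tau]\ge2\sigma[t,t+\tau]$.*

*(c) If $\sigma$ is quasisymmetric, then for every $\varepsilon>0$ there are $\theta,C>0$ such that, for all compact intervals $I\subseteq J$,*
$$|I|\le\theta|J|\ \Rightarrow\ \sigma[I]\le\varepsilon\sigma[J],\qquad |I|\ge\varepsilon|J|\ \Rightarrow\ \sigma[J]\le C\sigma[I].$$

*Proof.* (a) Put $F(s)=\sigma[t-\tau,s]$. For $s\ge t$ we have $F(s+\tau/M)-F(s)\le K\sigma[s-\tau,s]\le KF(s)$. Iterate this $\lceil MR\rceil$ times. For the last assertion, apply the result at $t+\tau$ with $M=1$, and add $\sigma[t,t+\tau]$.

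(b) There is $c>0$ with $\sigma[t,t+2\tau]\ge(1+c)\sigma[t,t+\tau]$. Choose $p$ with $(1+c)^p\ge2$.

(c) The interval $I$ can be extended at one end, inside $J$, to length at least $|J|/2$. Choose $p$ as in (b) for both $\sigma$ and $\sigma^*$, and $n$ with $2^{-n}\le\varepsilon$. Then $\theta=2^{-pn-1}$ gives the first implication. The second follows from (a), applied to $\sigma$ and $\sigma^*$ with $R=1/\varepsilon$. ∎

### 3.3 Sufficiency of alternating weak saturation

Weak saturation provides almost flat intervals, but gives no control on the growth next to them. The next lemma finds scales at which the growth is controlled, so that a saturating function appears in the limit. We state it for families, for use in Section 4.

**Lemma 3.5.** *Let $\mathcal F$ be a family of activations. Suppose that no constant $K$ satisfies $\sigma[t,t+\tau]\le K\sigma[t-\tau,t]$ for all $\sigma\in\mathcal F$, $t\in\mathbb R$ and $\tau>0$. Then some $f\in\mathcal S^-$ is a pointwise limit of functions $a\sigma(wx+b)+c$ with $\sigma\in\mathcal F$ and $a,w>0$.*

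*Proof.* Fix $n\ge1$. By Lemma 3.4(a), the inequality $\sigma[t,t+\tau]\le\sigma[t-n\tau,t]$ fails for some $\sigma\in\mathcal F$, $t$ and $\tau$. Then $F(x)=\sigma(t+\tau x)-\sigma(t-n\tau)$ is non-negative on $[-n,\infty)$ and satisfies $F(1)>2F(0)$.

Call an interval $[s,s+w]\subset[0,\infty)$ *steep* if $F(s+w)>2F(s)$. Start from the steep interval $[0,1]$. Given the current interval $[s,s+w]$, inspect the $n$ consecutive intervals of length $w/2$ to its right. If one of them is steep, move to it, and otherwise stop.

Each move at least doubles the value of $F$ at the right endpoint, starting from $F(1)>0$. All right endpoints are at most $1+n\sum_{m\ge1}2^{-m}=n+1$. Since $F(n+1)$ is finite, the process stops.

For the final interval, let $f_n(x)=F(s+wx)/F(s+w)$. Since $s\ge0$ and $w\le1$,
$$f_n\ge0\text{ on }[-n,\infty),\qquad f_n(0)<\tfrac12,\qquad f_n(1)=1,\qquad f_n(1+m/2)\le2^m\ \ (0\le m\le n).$$
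By Helly's selection theorem and a diagonal argument, a subsequence converges pointwise on $\mathbb R$ to a finite monotonic function $f\ge0$ with $f(0)\le\frac12$ and $f(1)=1$. Thus $f\in\mathcal S^-$. ∎

The second step shows that such limits can be used at no cost in depth. Let $\mathcal C(\sigma)$ be the closure of the univariate $(\sigma)$-networks in the topology of pointwise convergence.

**Lemma 3.6.** *(a) The cone $\mathcal C(\sigma)$ contains the identity. If $\sigma$ lies in $\mathcal W^-$, $\mathcal W^+$ or $\mathcal W^0$, it also contains a continuous element of $\mathcal S^-$, $\mathcal S^+$ or $\mathcal S^-\cap\mathcal S^+$, respectively.*

*(b) Suppose that each unit in layer $i$ of a network with non-negative weights uses a continuous function in $\mathcal C(\sigma_i)$. Then this network is a locally uniform limit of $\boldsymbol\sigma$-networks.*

*Proof.* (a) Let $\kappa$ be a smooth, compactly supported probability density. If $f\in\mathcal C(\sigma)$, Riemann sums show that $f*\kappa\in\mathcal C(\sigma)$. This function is smooth and has the same limits at $\pm\infty$ as $f$.

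In particular $s=\sigma*\kappa$ has a point $t_0$ with $s'(t_0)>0$. As $\eta\downarrow0$, the functions $(s(t_0+\eta x)-s(t_0))/(\eta s'(t_0))$ tend to the identity.

For $\mathcal W^\pm$, apply Lemma 3.5, reflection if needed, and smoothing. For $\mathcal W^0$, take $t,\tau$ from Definition 3.2 with $\varepsilon=1/n$ and $M=n$. The function $(\sigma(t+\tau x)-\sigma(t))/\sigma[t,t+\tau]$ fixes $0$ and $1$, and maps $[-n,n+1]$ into $[-1/n,1+1/n]$. Helly's theorem gives a bounded non-constant limit, which we smooth.

(b) A monotonic function that is close to a continuous monotonic function on a fine grid is close to it between the grid points. Hence each function used in layer $i$ is a locally uniform limit of univariate $(\sigma_i)$-networks. Substitute these for the units and merge adjacent affine maps. The result is a $\boldsymbol\sigma$-network. Since the limiting functions are continuous, the compositions converge locally uniformly. ∎

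*Proof of sufficiency in Theorem 3.3(1).* The argument works in every dimension. By reflection, assume the pattern is $\mathcal W^-,\mathcal W^+,\mathcal W^-$. By Lemma 3.6, we may use continuous $f_1\in\mathcal S^-$, $f_2\in\mathcal S^+$, $f_3\in\mathcal S^-$ in these three layers, and the identity elsewhere.

We are now in the setting of Sartor et al. (2025). We give a version of their construction with the order of the limits made explicit. Normalize the three saturation values to $0$, with $f_1(0)=f_3(0)=1$ and $f_2(0)=-1$. Let $(D,U)$ be a binary data set, and let $\gamma>0$ be smaller than every positive difference of corresponding coordinates of data points. Below, $x$ is a data point.

**Layer 1.** For $v\in D$, let $A_v(x)=\sum_rf_1(\lambda_1([x]_r-[v]_r-\gamma))$. If $x\le v$, then $A_v(x)\to0$ as $\lambda_1\to\infty$. Otherwise $A_v(x)\ge1$.

**Layer 2.** Let $B(x)=\sum_{v\in D}f_2(\lambda_2A_v(x))$. On $U$ we have $|D|f_2(\lambda_2)\le B\le0$. On $D$ we have $B\le-\frac12$ once $\lambda_1$ is large in terms of $\lambda_2$.

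**Layer 3.** Let $g=f_3(\lambda_3B)$. Then $0\le g\le f_3(-\lambda_3/2)$ on $D$, and $f_3(\lambda_3|D|f_2(\lambda_2))\le g\le1$ on $U$.

Choosing $\lambda_3$, then $\lambda_2$, then $\lambda_1$ large makes $g$ arbitrarily close to $\mathbb 1_U$. ∎

### 3.4 Necessity of alternating weak saturation

We first show that a conjunction of two inputs needs weak saturation on the right followed by weak saturation on the left. The points used are a stretched form of the one-hidden-layer counterexample of Mikulincer and Reichman (2022). Write $\bar g(x)=g(x)-g(0)$.

**Lemma 3.7.** *Suppose there are no $i<j$ with $\sigma_i\in\mathcal W^+$ and $\sigma_j\in\mathcal W^-$. Then there are $R,C>0$ such that every $\boldsymbol\sigma$-network $g$ on $\mathbb R^2$ satisfies*
$$\bar g(1,1)\le C\big(\bar g(R,0)+\bar g(0,R)\big).\tag{1}$$
*In particular, $\boldsymbol\sigma$ is not universal in any dimension $d\ge2$.*

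*Proof.* Let $i$ be the first index with $\sigma_i\in\mathcal W^+$. If there is none, put $i=L+1$ and regard the output as a pre-activation of that layer. We claim that for each layer up to $i$ there are $\Lambda,R$ such that all its pre-activations $q$ satisfy
$$\bar q(\Lambda x)\ge2\bar q(x)\ \ (x\ge0),\qquad 2\bar q(1,1)\le\bar q(R,0)+\bar q(0,R).\tag{2}$$
In the first layer this holds with $\Lambda=R=2$. Both inequalities are preserved by non-negative affine combinations.

Suppose $q$ satisfies (2) and $h=\sigma\circ q$. Monotonicity of $\sigma$ alone gives
$$\bar h(1,1)\le\max\{\bar h(R,0),\bar h(0,R)\}.\tag{3}$$
If $\sigma\notin\mathcal W^+$, then $\bar q(\Lambda^px)\ge2^p\bar q(x)$ and Lemma 3.4(b) give $\bar h(\Lambda^px)\ge2\bar h(x)$. Together with (3), this is (2) for $h$, with constants $\Lambda^p$ and $\Lambda^pR$. The claim follows, and we are done if $i=L+1$.

Otherwise, (3) gives (1) for the units of layer $i$. No later activation lies in $\mathcal W^-$. If $q$ satisfies (1), then $\bar q(1,1)\le2C\max\{\bar q(R,0),\bar q(0,R)\}$, so by Lemma 3.4(a) such an activation preserves (1) with a larger $C$. This proves (1) for the output.

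Finally, (1) fails for $\mathbb 1_U$ with $U=\{(1,1)\}$ and $D=\{(0,0),(R,0),(0,R)\}$. ∎

The hard case is that of two weakly saturating layers with quasisymmetric layers before, between and after them. To handle it, we show that comparisons between average increments pass through a quasisymmetric block, with constants independent of all widths.

For a finite non-empty list $\mathcal A$ of pairs $(x,y)$ with $x\le y$, let $\Delta_{\mathcal A}g$ be the average of $g(y)-g(x)$. Let $\Delta_{\mathcal A}$ alone denote the average of the vectors $y-x$.

**Lemma 3.8.** *Fix a possibly empty architecture of quasisymmetric activations. Let $Q$ be any of its networks, in any input dimension. Let $\mathcal A,\mathcal B$ be lists of pairs in a box $[a,b]$, and put $\omega=Q(b)-Q(a)$. Then:*

- *(T1) If $\Delta_{\mathcal A}\le\eta(b-a)$, then $\Delta_{\mathcal A}Q\le\varepsilon\omega$.*
- *(T2) If $\Delta_{\mathcal A}\le C\Delta_{\mathcal B}$, then $\Delta_{\mathcal A}Q\le\varepsilon\omega+C'\Delta_{\mathcal B}Q$.*
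- *(T3) If $b-a\le C\Delta_{\mathcal B}$, then $\omega\le C''\Delta_{\mathcal B}Q$.*

*Here $\varepsilon,C>0$ are arbitrary. The positive constants $\eta=\eta(\varepsilon)$, $C'=C'(\varepsilon,C)$ and $C''=C''(C)$ depend otherwise only on the architecture.*

*Proof.* Say that a monotonic function $g$ has property $P(\varepsilon,C)$ if
$$\Delta_{\mathcal A}g\le\varepsilon\,(g(b)-g(a))+C\,\Delta_{\mathcal B}g.$$
This property is preserved by non-negative affine combinations. Fix a quasisymmetric $\sigma$ and $\varepsilon>0$. Take $\theta$ from Lemma 3.4(c) for $\varepsilon/2$, and set $\eta=\varepsilon\theta/4$. We show that $P(\eta,C)$ for $g$ implies $P(\varepsilon,C')$ for $h=\sigma\circ g$, where $C'$ depends only on $\sigma,\varepsilon,C$.

Put $\omega_g=g(b)-g(a)$ and $\omega_h=h(b)-h(a)$. We may assume $\omega_g>0$.

If $C\Delta_{\mathcal B}g\le\eta\omega_g$, then $\Delta_{\mathcal A}g\le\varepsilon\theta\omega_g/2$. By Markov's inequality, at most a fraction $\varepsilon/2$ of the pairs in $\mathcal A$ have $g$-increment above $\theta\omega_g$. These have $h$-increment at most $\omega_h$, and the others at most $\varepsilon\omega_h/2$. Hence $\Delta_{\mathcal A}h\le\varepsilon\omega_h$.

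Otherwise $\Delta_{\mathcal B}g>\beta\omega_g$, where $\beta=\eta/C$. Since no increment exceeds $\omega_g$, at least a fraction $\beta/2$ of the pairs in $\mathcal B$ have $g$-increment at least $\beta\omega_g/2$. Lemma 3.4(c) then gives $\Delta_{\mathcal A}h\le\omega_h\le C'\Delta_{\mathcal B}h$.

Note that $\eta$ does not depend on $C$. We can therefore choose the small constants from the last layer backwards, and then the large constants from the first layer forwards. This yields $\eta(\varepsilon)$ and $C'(\varepsilon,C)$ such that $P(\eta,C)$ for all coordinate functions implies $P(\varepsilon,C')$ for $Q$.

This contains (T2). For (T1), let $\mathcal B$ consist of $(a,a)$. For (T3), let $\mathcal A$ consist of $(a,b)$ and take $\varepsilon=\frac12$. ∎

Call $(u,v)$ a *$(\gamma,\delta)$-pair of type $r$* if
$$0<[u]_r-[v]_r\le\delta,\qquad [v]_s-[u]_s\ge\gamma\quad\text{for all }s\ne r.$$
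Thus $u$ is slightly ahead of $v$ in one coordinate and well behind in the others. A quasisymmetric network can prefer $u$ to $v$ only if that coordinate dominates throughout the domain.

**Lemma 3.9.** *Fix a possibly empty architecture of quasisymmetric activations, a cube $[a,b]$, and $\gamma>0$. There is $\delta\in(0,\gamma]$ such that the following hold for every network $q$ of this architecture, with all points taken in the cube.*

*(a) If $q(u)>q(v)$ for some $(\gamma,\delta)$-pair of type $r$, then*
$$[y]_r-[x]_r\ge\gamma\ \Rightarrow\ q(x)\le q(y).\tag{4}$$

*(b) Let $(u_k,v_k)$, $1\le k\le N$, be $(\gamma,\delta)$-pairs of type $r$ with $[v_k]_r=2k\gamma$. For any activation $\sigma$ and $h=\sigma\circ q$,*
$$\sum_k\big(h(u_k)-h(v_k)\big)_+\le\max h-\min h,$$
*where the extrema are taken over these $2N$ points.*

*Proof.* (a) Let $\ell$ be the side of the cube. Put $\omega=q(b)-q(a)$, $p=u\wedge v$ and $p'=x\wedge y$. The vector $v-p\ge0$ is at least $\gamma$ in every coordinate other than $r$. Moreover $[x-p']_r=0$ and $[y-p']_r\ge\gamma$. Therefore
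$$b-a\le\frac\ell\gamma\big((y-p')+(v-p)\big),\qquad x-p'\le\frac\ell\gamma(v-p).$$
Write $E=q(v)-q(p)$. By (T3) and (T2), there are $C_1,C_2$, independent of $\delta$, of $q$ and of the points, with
$$q(y)-q(p')\ge\frac{\omega}{C_1}-E,\qquad q(x)-q(p')\le\frac{\omega}{2C_1}+C_2E.$$
Since $u-p\le(\delta/\ell)(b-a)$, (T1) lets us choose $\delta$ so that
$$E<q(u)-q(p)\le\frac{\omega}{2C_1(1+C_2)}.$$
These inequalities give $q(x)\le q(y)$.

(b) If some term is positive, then (4) holds. Since $\delta\le\gamma$, it gives $h(u_k)\le h(v_m)$ for $k<m$. The intervals $[h(v_k),h(u_k)]$ belonging to positive terms therefore have disjoint interiors. ∎

The central construction is a data set that cannot be separated with only one weakly saturating layer.

**Lemma 3.10.** *Suppose that every activation of an architecture, except one, is quasisymmetric. Then there is a binary data set $(D,U)$ in $\mathbb R^3$ such that $\min_Uz\le\max_Dz$ for every network $z$ of this architecture.*

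*Proof.* Write $z=Q\circ H$, where $H$ is the vector of outputs of the exceptional layer. Each component of $H$ has the form $h=\sigma\circ q$. Both $q$ and $Q$ have fixed quasisymmetric architectures.

**The data.** Apply Lemma 3.9 to the architecture of $q$ and the cube $[-6,6]^3$. Let $\delta$ correspond to $\gamma=\frac12$. For an integer $N$ chosen below, let $\delta'$ correspond to $\gamma'=\delta/(2N+2)$. Group 1 consists of
$$u^1=(\delta,-6,-2),\qquad v^1=(0,-3,2),$$
$$u^1_k=(2k\gamma'+\delta',\,-4-2k\gamma',\,-1),\qquad v^1_k=(2k\gamma',\,-4-(2k-1)\gamma',\,1),\qquad1\le k\le N.$$
Groups 2 and 3 are its successive images under $(x_1,x_2,x_3)\mapsto(x_3,x_1,x_2)$. Superscripts are taken modulo 3. Let $U$ contain all points named $u$. Let $D$ contain all points named $v$, and the origin $o$.

We check that this is a binary data set. Group 1 lies in $[0,\delta]\times[-6,-3]\times[-2,2]$ and group 2 in $[-2,2]\times[0,\delta]\times[-6,-3]$. Points of these two groups are incomparable, and by symmetry the same holds for any two groups. Within group 1, each $u$-point exceeds each $v$-point in the first coordinate, except for $u_k^1$ and $v_m^1$ with $m>k$, where it does so in the second. Finally, each $u$-point has a positive coordinate, so it is not below $o$.

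The six *base pairs* $(u^r,v^r)$ and $(u^r,o)$ are $(\frac12,\delta)$-pairs of type $r$. They form a tree on the seven *base points*. The $3N$ *step pairs* $(u_k^r,v_k^r)$ are $(\gamma',\delta')$-pairs of type $r$.

Say that $q$ is *$r$-aligned* if it satisfies (4) with $\gamma=\frac12$. The $r$-th coordinate lies in $[0,\frac12]$ on group $r$ and at $o$. In group $r+1$, it is at most $-1$ at the $u$-points and at least $1$ at the $v$-points. Hence an $r$-aligned $q$ satisfies
$$q(u)\le q(x)\le q(v)\tag{5}$$
whenever $x$ is $o$ or a point of group $r$, and $u\in U$, $v\in D$ belong to group $r+1$.

**The exceptional layer.** Let $a$ and $b$ be the coordinatewise minimum and maximum of $H$ over the base points. We claim that $H$ maps all the data into $[a,b]$. If $x$ belongs to a step pair of group $r$, then $(u^r,x)$ and $(x,v^r)$ are $(\frac12,\delta)$-pairs of type $r$. So for each $q$, either $q(u^r)\le q(x)\le q(v^r)$, or $q$ is $r$-aligned and (5) gives $q(u^{r+1})\le q(x)\le q(v^{r+1})$. This proves the claim.

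To each pair $(u,v)$ we attach two ordered pairs in $[a,b]$:
$$\text{its rise }\big(H(u)\wedge H(v),\,H(u)\big),\qquad\text{its fall }\big(H(u)\wedge H(v),\,H(v)\big).$$
In the component $h$, their increments are $(h(u)-h(v))_+$ and $(h(v)-h(u))_+$. Let $\mathcal A_0,\mathcal B_0$ list the rises and falls of the base pairs, and $\mathcal A_1,\mathcal B_1$ those of the step pairs. Then
$$b-a\le6(\Delta_{\mathcal A_0}+\Delta_{\mathcal B_0}),\qquad\Delta_{\mathcal A_0}\le\Delta_{\mathcal B_1},\qquad\Delta_{\mathcal A_1}\le\frac{b-a}N.\tag{6}$$
The first inequality holds because the base pairs connect the base points.

For the second, suppose a base pair of type $r$ has a positive rise in the component $h$. Then $q$ is $r$-aligned, and by (5) this rise is at most the fall of every step pair of group $r+1$. Averaging gives the inequality.

The third follows from Lemma 3.9(b), applied to each group.

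**The later layers.** Put $A_m=\Delta_{\mathcal A_m}Q$, $B_m=\Delta_{\mathcal B_m}Q$ and $\omega=Q(b)-Q(a)$. By (6), (T3) and (T2), there are $C_1,C_2$, depending only on the architecture of $Q$, with
$$\omega\le C_1(A_0+B_0),\qquad A_0\le\frac\omega{4C_1}+C_2B_1.$$
These constants do not depend on $N$. By (6) and (T1), we can therefore fix $N$ so that $A_1\le\omega/(8C_1C_2)$ for every network.

Suppose that $\min_Uz>\max_Dz$. For each pair, the increment of $Q$ on the rise minus its increment on the fall equals $z(u)-z(v)>0$. Thus $B_0<A_0$ and $B_1<A_1$, and
$$\omega<2C_1A_0\le\frac\omega2+2C_1C_2A_1\le\frac{3\omega}4.$$
This contradicts $\omega\ge0$. ∎

It remains to pass through the last weakly saturating layer. We may enlarge any binary data set by adding to $D$ a point $\bot$ below all others, and to $U$ a point $\top$ above all others. Write $z_D=\max_Dz$ and $z_U=\min_Uz$.

**Lemma 3.11.** *Suppose $\sigma_{j+1},\dots,\sigma_L$ are quasisymmetric, and let $z$ range over the $(\sigma_1,\dots,\sigma_{j-1})$-networks on $\mathbb R^d$. Then $\boldsymbol\sigma$ is not universal in dimension $d$ in either of the following cases.*

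*(a) Some binary data set has $z_U\le z_D$ for all $z$.*

*(b) $\sigma_j\notin\mathcal W^0$, and for every $M>0$ some binary data set has*
$$M(z_U-z_D)\le\min\{z_D-z(\bot),\ z(\top)-z_U\}\quad\text{for all }z.$$

*Proof.* In case (b), use the data set for a value of $M$ that witnesses $\sigma_j\notin\mathcal W^0$. In both cases there is $K\ge0$ such that
$$\sigma_j(z_U)-\sigma_j(z_D)\le K\big(\sigma_j[z(\bot),z_D]+\sigma_j[z_U,z(\top)]\big)\quad\text{for all }z.$$
Indeed, this is trivial if $z_U\le z_D$. Otherwise it follows from Definition 3.2 with $t=z_D$ and $\tau=z_U-z_D$.

Let $\mathcal B$ list the pairs $(\bot,v)$ for $v\in D$ and $(u,\top)$ for $u\in U$. Every unit $h$ of layer $j$ then satisfies $h(\top)-h(\bot)\le(1+K)|\mathcal B|\,\Delta_{\mathcal B}h$. Apply (T3) to the remaining layers and to the images of these pairs in layer $j$. We obtain a constant $C$ with $g(\top)-g(\bot)\le C\Delta_{\mathcal B}g$ for all $\boldsymbol\sigma$-networks $g$. For $\mathbb 1_U$, the left side is $1$ and the right side is $0$, so $\mathbb 1_U$ is not a limit of networks. ∎

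*Proof of necessity in Theorem 3.3(1).* Suppose $\boldsymbol\sigma$ is universal in some dimension $d\ge2$ and does not alternate. By Lemma 3.7 and reflection, there are $i<j$ and $i'<j'$ with
$$\sigma_i\in\mathcal W^+,\quad\sigma_j\in\mathcal W^-,\qquad\sigma_{i'}\in\mathcal W^-,\quad\sigma_{j'}\in\mathcal W^+.$$
If $i'<i$, the triple $(i',i,j)$ alternates. If $i<i'$, the triple $(i,i',j')$ does. Hence $i=i'$. Similarly $j=j'$, since otherwise $(i,j,j')$ or $(i,j',j)$ alternates.

Thus $\sigma_i$ and $\sigma_j$ both lie in $\mathcal W^-\cap\mathcal W^+$. A third layer in $\mathcal W^-\cup\mathcal W^+$, in any position, would complete an alternating triple. We conclude that
$$\sigma_i,\sigma_j\in\mathcal W^-\cap\mathcal W^+,\quad\text{and all other layers are quasisymmetric.}\tag{7}$$
Lemma 3.10 now applies to $(\sigma_1,\dots,\sigma_{j-1})$. By Lemma 3.11(a), $\boldsymbol\sigma$ is not universal in dimension $3$, and hence in no dimension $d\ge3$. ∎

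For a single activation used in every layer, Theorem 3.3 gives the least number of hidden layers needed for universality.

| Activation | Examples | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| $\mathcal W^0$ | threshold, sigmoid, $\operatorname{arsinh}$ | 1 | 2 | 3 |
| $(\mathcal W^-\cap\mathcal W^+)\setminus\mathcal W^0$ | $\sinh$ | 2 | 3 | 3 |
| all others | ReLU, Leaky ReLU | none | none | none |

### 3.5 Non-positive constrained MLPs and activation switches

Sartor et al. (2025) observe that an MLP with non-positive weights, activation $\sigma$ and an odd number of hidden layers is equivalent to the non-negative architecture $(\sigma^*,\sigma,\sigma^*,\dots)$. To see this, change the sign of the pre-activations and outputs of the odd hidden layers. Theorem 3.3 therefore gives an exact criterion.

**Corollary 3.12.** *For any $d\ge1$ and any odd $L\ge3$, MLPs with non-positive weights and $L$ hidden layers of activation $\sigma$ are universal if and only if $\sigma$ is not quasisymmetric.*

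The theorem also covers layers that mix activations.

**Proposition 3.13.** *Suppose each hidden layer has a finite set of activations from which its units may choose. Theorem 3.3 still holds, with a layer counted in $\mathcal W^-$, $\mathcal W^+$ or $\mathcal W^0$ when at least one of its activations lies in that class.*

*Proof.* The constructions replace one unit at a time by means of Lemma 3.6, so each unit may use whichever activation is required. The impossibility proofs estimate one unit at a time, so it suffices to take the worst constants among the finitely many activations of each layer. ∎

The post-activation switch of Sartor et al. is the layer
$$x\mapsto W^+\sigma(x)+W^-\sigma(-x)+b=W^+\sigma(x)+|W^-|\sigma^*(x)+b,$$
where $W^+=\max(W,0)$ and $W^-=\min(W,0)$. Up to duplicating pre-activations, this is a layer with activation set $\{\sigma,\sigma^*\}$. ReLU is convex, and hence not step-like. So a non-negative affine map followed by $L$ ReLU switch layers is universal exactly when $L\ge2$ for $d=1$, and exactly when $L\ge3$ for $d\ge2$.

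## 4 Addressing the depth constraint

Corollary 3.12 rules out Leaky ReLU at every fixed depth. The constants behind this obstruction grow with the depth, however. If the depth may depend on the target and the accuracy, only convexity and concavity remain as obstructions.

**Theorem 4.1.** *Let $\sigma_1,\sigma_2,\dots$ be a periodic sequence of activations, and let $d\ge1$. The $(\sigma_1,\dots,\sigma_L)$-networks, with $L$ unrestricted, approximate every monotonic function on every finite subset of $\mathbb R^d$ if and only if the activations are not all convex and not all concave.*

*Proof.* If all activations are convex, or all are concave, then so are all networks. This proves necessity.

Conversely, let $\sigma$ be a non-concave member of the sequence. Some smoothing $s=\sigma*\kappa$ is non-concave. Otherwise, shrinking even kernels would show that $t\mapsto\frac12(\sigma(t-)+\sigma(t+))$ is concave, hence continuous, hence equal to $\sigma$.

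After an increasing affine change of variable, $s''>0$ on $[0,1]$. For $0<x<1$,
$$\frac{s[x,1]}{1-x}-\frac{s[0,x]}x\ge\frac12\min_{[0,1]}s'',\qquad0<\frac{s[0,x]}x\le\max_{[0,1]}s'.$$
So there is $c>0$, independent of $x$, with
$$\frac{s[x,1]}{s[0,x]}\ge(1+c)\frac{1-x}x.$$
Given three points $t_0<t_1<t_2$, map them affinely to $0,x,1$ and apply $s$. The ratio of the right gap to the left gap grows by a factor of at least $1+c$. Iterating from $-1,0,1$ shows that the compositions of $s$ with increasing affine maps form a family satisfying the hypothesis of Lemma 3.5.

Let $f\in\mathcal S^-$ be the resulting limit. On any finite set, $f*\kappa$ is approximated by a Riemann sum of translates of a single such composition. This sum is a network with activation $s$. As in Lemma 3.6(b), the continuous function $f*\kappa\in\mathcal S^-$ is therefore a locally uniform limit of networks with activation $s$.

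By reflection, a smoothing of a non-convex member of the sequence yields a continuous element of $\mathcal S^+$ in the same way. Substitute these approximations into the three-layer construction of Section 3.3. By periodicity, the layers of the resulting network can be assigned, in order, to layers of the sequence that carry the required activation. Use the identity in all other layers and apply Lemma 3.6(b). ∎

With non-positive weights the sequence is $\sigma^*,\sigma,\dots$, so every non-affine activation is universal at unrestricted depth. For Leaky ReLU we can also give the rate.

**Proposition 4.2.** *Let $\rho(t)=\max(t,\alpha t)$ with $0<\alpha<1$, and consider $L$ hidden layers alternating between $\rho$ and $\rho^*$. Every monotonic function on a finite set can be fitted with error $O(\alpha^{L/6})$, where the constant depends on the data and on $\alpha$. For the labels $0,0,1$ at the points $0,1,2$, the error is always at least $\alpha^L/4$.*

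*Proof.* Let $\pi(t)=\min(\max(t,0),1)$. Two consecutive layers compute
$$1+\rho^*(\rho(t)-1)=\rho(1+\rho^*(t-1))=\pi(t)+\alpha(t-\pi(t)).$$
The $k$-th iterate of this map is $\pi(t)+\alpha^k(t-\pi(t))$.

Mikulincer and Reichman (2022) prove that every monotonic function on a finite set is interpolated exactly by a network with non-negative weights and three hidden layers of units $\mathbb 1_{t\ge0}$. On finitely many inputs, $\mathbb 1_{t\ge0}=\pi(1+\lambda t)$ for large $\lambda$. Replace $\pi$ by the $k$-th iterate in this fixed network. Since $\pi$ is Lipschitz, the error is $O(\alpha^k)$, with $6k$ hidden layers. Leftover layers compute the identity on the data by means of a bias shift.

For the lower bound, all slopes of a univariate network $g$ lie in $[\alpha^Lw,w]$, where $w$ is the product of its weight matrices. If the error is $e$, then
$$2e\ge g(1)-g(0)\ge\alpha^L(g(2)-g(1))\ge\alpha^L(1-2e),$$
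which gives $e\ge\alpha^L/4$. ∎

## 5 Conclusions and future works

We have determined which constrained monotonic MLPs are universal, for every depth, dimension and sequence of activations. Saturation can be relaxed to weak saturation, and with three or more inputs the alternation of its sides is necessary. Leaky ReLU with non-positive weights fails at every fixed depth, but fits any fixed monotone data set with depth logarithmic in the inverse error.

These results concern expressivity at unrestricted width. It remains to relate the required width and weight sizes to the rate of weak saturation, and to test whether the newly admissible activations are easier to train.

## A Appendix

Appendices A.1 and A.2 complete the proof of Theorem 3.3. Appendix A.3 compares three notions of universality.

### A.1 Proof of Theorem 3.3 for two inputs

**Sufficiency.** Alternating architectures were treated in Section 3.3. Suppose instead that $i<j$, $\sigma_i\in\mathcal W^-\cap\mathcal W^+$ and $\sigma_j\in\mathcal W^0$. By Lemma 3.6, layer $i$ may use continuous activations $f^-,f^+$ with
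$$f^-(-\infty)=f^+(+\infty)=0,\qquad f^-(0)=1,\qquad f^+(0)=-1.$$
Layer $j$ may use a continuous $f^0$ with limits $0$ and $1$, and the other layers may use the identity.

Let $(D,U)$ be a binary data set. Let $s_1<s_2<\cdots$ be its distinct first coordinates and $t_1>t_2>\cdots$ its distinct second coordinates. There is a non-decreasing function $n$ such that $(s_k,t_m)$ dominates a point of $U$ exactly when $m\le n(k)$. Merge the two sequences into one list, keeping the order of each, so that $s_k$ comes after $t_m$ exactly when $m\le n(k)$.

We construct functions $\varphi$ and $\chi$ such that the values $\varphi(s_k)$, $\chi(t_m)$ increase strictly along this list. Start from $\varphi=\chi=0$ and process the entries in order.

- At $s_k$, add $cf^-(\lambda(s-s_k))$ to $\varphi(s)$.
- At $t_m$, add $-cf^+(\lambda(t-t_m))$ to $\chi(t)$.

In either case the current value increases by $c$, and the change in all earlier values tends to $0$ as $\lambda\to\infty$. Choosing first $c$ and then $\lambda$ large extends the strict ordering by one entry.

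The function $z(x)=\varphi([x]_1)-\chi([x]_2)$ is a non-negative combination of units of layer $i$. It is positive on $U$ and negative on $D$. Hence $f^0(\lambda z)\to\mathbb 1_U$ as $\lambda\to\infty$.

**Necessity.** Suppose $\boldsymbol\sigma$ is universal and does not alternate, so that (7) holds. Assume $\sigma_j\notin\mathcal W^0$. We fix $M$ and verify the hypothesis of Lemma 3.11(b).

Write a $(\sigma_1,\dots,\sigma_{j-1})$-network as $z=Q\circ H$, where $H$ is the output of layer $i$. Lemma 3.7 applies to $z$ and gives constants $R,C$. Put $\gamma=1/(2N+2)$, and take $\delta$ from Lemma 3.9 for $(\sigma_1,\dots,\sigma_{i-1})$ and $[0,1]^2$. Define
$$u_k=(2k\gamma+\delta,\ 1-2k\gamma),\qquad v_k=(2k\gamma,\ 1-(2k-1)\gamma),\qquad1\le k\le N.$$
Let $U_1=\{u_k\}$ and $D_1=\{v_k\}\cup\{(0,0),(R,0),(0,R)\}$. This is a binary data set. Indeed, $u_k$ has positive coordinates, and it exceeds $v_m$ in the first coordinate if $m\le k$ and in the second if $m>k$.

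Let $\mathcal A$ list the pairs $(H(u_k)\wedge H(v_k),H(u_k))$. Lemma 3.9(b) gives $\Delta_{\mathcal A}\le(H(1,1)-H(0,0))/N$. For $N$ large, (T1) and (1) yield, for all $z$,
$$\min_{U_1}z-\max_{D_1}z\ \le\ \Delta_{\mathcal A}Q\ \le\ \frac{z(1,1)-z(0,0)}{2CM}\ \le\ \frac1M\Big(\max_{D_1}z-\min_{D_1}z\Big).$$
Applying this to the reflected architecture and reflecting back gives a binary data set $(D_2,U_2)$ with
$$\min_{U_2}z-\max_{D_2}z\le\frac1M\Big(\max_{U_2}z-\min_{U_2}z\Big)\quad\text{for all }z.$$
The class of networks is translation invariant. We may therefore translate the second set far in the direction $(1,-1)$, until its points are incomparable with those of the first. Their union, with $\bot$ and $\top$ added, satisfies the hypothesis of Lemma 3.11(b). This contradicts universality. ∎

### A.2 Proof of Theorem 3.3 for one input

**Sufficiency.** For a binary data set on the line, choose $c$ with $\max D<c<\min U$. We use $f^0,f^-,f^+$ as in Appendix A.1, supplied by Lemma 3.6. A step-like layer gives $f^0(\lambda(x-c))\to\mathbb 1_U$. If $i<j$, $\sigma_i\in\mathcal W^-$ and $\sigma_j\in\mathcal W^+$, then
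$$1+f^+\big(\lambda_2f^-(\lambda_1(x-c))\big)$$
approximates $\mathbb 1_U$ when first $\lambda_2$ and then $\lambda_1$ are chosen large. The opposite order of the layers follows by reflection.

**Necessity.** If no layer lies in $\mathcal W^-$, induction with Lemma 3.4(a) gives a constant $C$ such that $\bar g(2)\le C\bar g(1)$ for all networks. This excludes the labels $0,0,1$ at $0,1,2$. So a universal architecture has a layer in $\mathcal W^-$ and, by reflection, one in $\mathcal W^+$.

If these cannot be chosen distinct, then all layers except one, say $j$, are quasisymmetric. Suppose $\sigma_j\notin\mathcal W^0$. Take $D=\{-1,0\}$ and $U=\{\delta,1\}$ with $0<\delta\le\frac12$, so that $\bot=-1$ and $\top=1$. For a $(\sigma_1,\dots,\sigma_{j-1})$-network $z$, put $\omega=z(1)-z(-1)$.

By (T3), both $z(0)-z(-1)$ and $z(1)-z(\delta)$ are at least $\omega/C$, with $C$ independent of $z$ and $\delta$. By (T1), for any $M$ we have $z(\delta)-z(0)\le\omega/(CM)$ for all $z$ once $\delta$ is small. Lemma 3.11(b) shows that $\boldsymbol\sigma$ is not universal. ∎

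### A.3 Equivalent forms of universality

**Proposition A.1.** *For an architecture and a dimension $d$, the following are equivalent.*

1. *The architecture is universal in the sense of Definition 3.1.*
2. *Every continuous monotonic function on a cube is a uniform limit of networks.*
3. *Every function $f$ on a finite set, with $f(x)<f(y)$ whenever $x\le y$ and $x\ne y$, is interpolated exactly by a network.*

*Proof.* For $1\Rightarrow2$, approximate on a fine grid and bound the network on each cell by its values at the lowest and highest corners, as in Mikulincer and Reichman (2022).

For $2\Rightarrow1$, a monotonic function $f$ on a finite set $X$ has, for large $\lambda$, the continuous monotonic extension
$$x\mapsto\max_{y\in X}\Big(f(y)-\lambda\sum_r\big([y]_r-[x]_r\big)_+\Big).$$

For $1\Leftrightarrow3$, the value vectors of the networks on $X$ form a convex subset of the cone of monotonic vectors in $\mathbb R^X$. The strictly monotonic vectors form an open set that is dense in this cone. A convex set in finite dimension contains the interior of its closure. It is therefore dense in the cone exactly when it contains all strictly monotonic vectors. ∎
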